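# REACHABLE ADAPTATION OVER MANY ROUNDS: SHARP RATES FOR BUDGETED PARTIAL UPDATES WITHOUT COHERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a predictor is repaired a few blocks at a time, each repair fixes the starting point of the next. The existing end-to-end bound for this setting compares one update with the best update from the same anchor, so it does not control error inherited through that anchor. We strengthen it to a comparison with every feasible sequence of updates, for grouped linear prediction with a fixed, known and possibly singular second-moment matrix. At an unchanged budget, a guarded rule stays within a factor $1+\epsilon$ of any given router in each round. Its current risk is also at most a constant times the cumulative risk of the best sequence in hindsight, plus estimation and staleness terms. The exact joint-gain oracle can miss this second bound by a factor of order $T$ in $T$ rounds. We then determine the value of a larger budget. With $K$ blocks per round against a comparator using $k$, the optimal factor is $\Theta(T^{1/s})$, where $s=\lfloor (K+k)/2k\rfloor$. It multiplies both the comparator's risk and the selected-dimension estimation error. Matching lower bounds hold for randomized rules at every fixed ratio $K/k\ge1$.

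## 1 INTRODUCTION

A partial update has consequences after its own round. An error written into a block stays in service until that block is selected again, and by then the budget may be needed elsewhere. The question is therefore *how closely a rule that sees only delayed labels can follow the best sequence of feasible updates*.

Anonymous (2026), cited below as RA, formulates adaptation through the models reachable from the deployed anchor and proposes Drift-Decomposed Adaptation (DDA). Its Theorems 3 and 4 combine into an end-to-end result, Corollary 3. For a hard budget of $K$ blocks and block coherence $(K-1)\mu<1$, this has the form

$$
\text{current excess risk}\le G_t+(1-\alpha_{\mu,K})Q_t^\star+\text{estimation, ridge, reference and staleness terms}. \tag{1}
$$

Here $Q_t^\star$ is the largest risk reduction available in one update and $\alpha_{\mu,K}$ is an approximation factor. The *budget gap* $G_t$ is the excess risk left after that best update.

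The gap depends on the anchor, which the rule itself produced. It can therefore be large because of earlier choices. We give an example in which the exact joint-gain oracle reaches $G_t\approx(t-1)^2$, although another sequence with the same budget has excess risk one throughout. Improving $\alpha_{\mu,K}$ cannot prevent this, since the oracle already has factor one.

We make three contributions. **(i)** We construct a rule that retains (1), or the guarantee of any other router, up to $1+\epsilon$, and also satisfies a bound with no gap term. It needs no extra budget, coherence or conditioning, and it has a polynomial-time version when $(2K-1)\mu<1$. **(ii)** We construct a multiscale rule that converts extra budget into a smaller power of the horizon. **(iii)** We prove that both dependences on the horizon are optimal (Table 1).

Table 1: **Worst-case ratio of cumulative risk to that of the best $k$-block sequence.** Rules update $K\ge k$ blocks per round and observe the current target exactly. The ratio $K/k$ is fixed.

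| Rule | Ratio | Result |
|---|---|---|
| Joint-gain oracle, $K=k=1$ | $\Omega(T^2)$ | Proposition 1 |
| Best rule within a constant factor of $G_t$ in every round | $\Theta(T)$ | Theorem 1, Proposition 2 |
| Best rule | $\Theta\big(T^{1/\lfloor(K+k)/2k\rfloor}\big)$ | Theorems 2 and 3 |

## 2 RELATED WORK

Three lines of work are closest to ours.

**1. Selecting one update.** Maximizing joint gain is subset selection for regression. Das & Kempe (2008; 2011) give guarantees through coherence, sparse eigenvalues and the submodularity ratio. The general problem is NP-hard (Natarajan, 1995), and Lin et al. (2026) prove a conditional barrier in terms of the condition number. These results concern one decision, and any such selector can supply the proposals in Theorem 1. Our polynomial-time version uses the coherence argument for $\ell_1$ recovery (Donoho & Elad, 2003; Eldar et al., 2010) and a hard-thresholding step (Blumensath & Davies, 2009).

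**2. Drift with limited updates.** Brock & Nagler (2026) prove fast rates under drift without an update budget. Yi & Zhang (2009) minimize the number of refreshes at a prescribed accuracy. Usami (2026) and Mhaisen & Iosifidis (2026) charge for refreshes or switches, and Patel (2026) limits movement. Sahu et al. (2021) observe that top-$K$ gradient sparsification, although optimal in each round, need not minimize total error. We study a hard constraint in every round, correlated blocks and a comparator that knows the future.

**3. Competitive analysis.** Comparison with a more tightly constrained optimum is resource augmentation (Kalyanasundaram & Pruhs, 2000). Regularized greedy steps (Goel et al., 2019) and averaging over switching times (Lin et al., 2020) are established in smoothed online optimization. Our geometric time scales follow Bentley & Saxe (1980), and our lower bound uses geometric phases as in batched bandits (Perchet et al., 2016). The main new ingredient is a planner whose squared error accumulates linearly, rather than quadratically, across planning windows for every design (Lemma 2).

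## 3 CUMULATIVE RISK AND THE INFORMATION STRUCTURE

**Notation.** The features form $M$ blocks and have second-moment matrix $\Sigma$. Write $\langle a,b\rangle=a^\top\Sigma b$ and $\|a\|^2=\langle a,a\rangle$. We translate coefficients so that the initial model is $x_0=0$. The letter $C$ denotes universal constants.

### 3.1 Decision Target and Reachable Paths

Let $\theta_t$ minimize the current squared-loss risk over linear predictors. The excess risk of $x$ is $\mathcal E_t(x)=\|x-\theta_t\|^2$. The sequence $(\theta_t)$ is arbitrary.

Let $\mathfrak S$ be any finite family of block sets, each with at most $d\ge1$ coordinates. A *move* is a vector supported in a member of $\mathfrak S$. Let $\mathcal A$ be the set of moves and $r\mathcal A$ the set of sums of $r$ moves. An *$r$-path* is a sequence with increments in $r\mathcal A$. For $\mathfrak S=\mathcal S_{\le k}$, the family of sets of at most $k$ blocks, an $r$-path changes at most $rk$ blocks per round.

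**Definition 1 (One-step and path benchmarks).**

$$
G_t=\min_{x\in x_{t-1}+\mathcal A}\mathcal E_t(x),\qquad
\mathrm{OPT}_t=\min_{\text{1-paths }u,\ u_0=0}\ \sum_{\tau\le t}\mathcal E_\tau(u_\tau).
$$

Only the first benchmark depends on the rule's past choices.

### 3.2 Delayed Labels and the Target Proxy

In round $t$ the rule computes the anchored gradient $\hat g_t=n^{-1}\sum X(Y-X^\top x_{t-1})$ from $n$ newly revealed labels. It forms the proxy $z_t=x_{t-1}+\Sigma^+\hat g_t$, with $z_0=0$, and then deploys $x_t$. Write

$$
z_t=\bar\theta_t+\nu_t,\qquad \bar\theta_t=\mathbb E[z_t\mid\mathcal F_{t-1}],
$$

where $\mathcal F_{t-1}$ is the history before these labels arrive. Thus $\bar\theta_t$ is the stale target described by the labels, and $\nu_t$ is sampling noise.

The full norm of $\nu_t$ grows with the ambient dimension. We need only the seminorms

$$
\|v\|_{(r)}=\sup\{\langle v,b\rangle:b\in r\mathcal A,\ \|b\|\le1\}\le\|v\|.
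$$

### 3.3 Information Conditions

We assume that $\Sigma$ is fixed and known. It may be singular. The statistical statements also use the following condition.

**Score condition.** For all $t$ and all $\|b\|\le n/\sigma$,

$$
\mathbb E[e^{\langle b,\nu_t\rangle}\mid\mathcal F_{t-1}]\le e^{\sigma^2\|b\|^2/2n}. \tag{2}
$$

This is the usual Bernstein condition for $n$ conditionally independent observations with sub-Gaussian features and sub-Gaussian residuals at the anchor. RA uses assumptions of this type for its routing scores. We call the scores *sub-Gaussian* if (2) holds for all $b$. For a horizon $T$ and $\delta\in(0,1)$, put

$$
D=d+\ln|\mathfrak S|,\qquad D_\delta=D+\ln(2T/\delta).
$$

## 4 FROM ONE UPDATE TO A SEQUENCE OF UPDATES

We first give the rule the same budget as the comparator. We then allow it several moves per round.

### 4.1 Guarded Routing at the Same Budget

A *proposal* is any $p_t\in x_{t-1}+\mathcal A$. It may come from DDA or another router, and it may use replay. Algorithm 1 compares it with the *damped update*

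$$
w_t\in\arg\min_{x\in x_{t-1}+\mathcal A}\big\|x-z_t-\tfrac12(x_{t-1}-z_{t-1})\big\|. \tag{3}
$$

To interpret (3), let $g_V=\Sigma(z_t-x_{t-1})$ and $g_U=\Sigma(z_{t-1}-x_{t-1})$ be the recent and reference gradients at the anchor. DDA routes by $g_V-g_U$, and greedy routing uses $g_V$. The damped update maximizes joint gain for $g_V-\frac12g_U$.

**Algorithm 1** Guarded routing

Input: $\epsilon\in(0,1]$, tolerances $\xi_t\ge0$, and a router. In each round:

1. Form $z_t$, obtain $p_t$, and compute $w_t$.
2. Deploy $x_t=w_t$ if
$$
\|w_t-z_t\|^2-\|p_t-z_t\|^2+2\xi_t\|w_t-p_t\|\le\tfrac{\epsilon}{6}\|w_t-p_t\|^2. \tag{4}
$$
3. Otherwise deploy $x_t=p_t$.

**Theorem 1 (Simultaneous one-step and path guarantees).** *Let $\Delta_t=\|z_t-\theta_t\|_{(2)}$. For every design, feasible family, and sequence of targets, proxies and proposals, Algorithm 1 deploys a 1-path such that, for every $t$,*

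$$
\sqrt{\mathcal E_t(x_t)}\le\sqrt{(1+\epsilon)\,\mathcal E_t(p_t)}+3(\Delta_t-\xi_t)_+, \tag{5}
$$

$$
\mathcal E_t(x_t)\le\frac{100}{\epsilon}\Big(\mathrm{OPT}_t+\sum_{\tau\le t}\max(\xi_\tau,\Delta_\tau)^2\Big). \tag{6}
$$

*Suppose further that $\mathfrak S=\mathcal S_{\le k}$, the diagonal blocks $\Sigma_m$ are nonsingular, and*

$$
\chi=1-(2k-1)\mu>0,\qquad \mu=\max_{m\ne j}\|\Sigma_m^{-1/2}\Sigma_{mj}\Sigma_j^{-1/2}\|_{\rm op}.
$$

*Then (3) can be replaced by one convex program and two top-$k$ selections, with $C/\chi^2$ in place of $100$.*

**Corollary 1 (End-to-end current-risk bound).** *Assume (2), $n\ge24D_\delta$, and $\|\bar\theta_t-\theta_t\|\le\eta_t$. Take $\xi_t=\eta_t+10\sigma\sqrt{D_\delta/n}$. With probability at least $1-\delta$, for all $t\le T$,*

$$
\mathcal E_t(x_t)\le\min\Big\{(1+\epsilon)\mathcal E_t(p_t),\ \frac C\epsilon\Big(\mathrm{OPT}_t+\sum_{\tau\le t}\eta_\tau^2+\frac{t\sigma^2D_\delta}{n}\Big)\Big\}. \tag{7}
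$$

*If $p_t$ minimizes $\|x-z_t\|$ over $x_{t-1}+\mathcal A$, then on the same event $\mathcal E_t(p_t)\le(\sqrt{G_t}+2\xi_t)^2$.*

RA's Corollary 3 allows any predictable anchor. With DDA as the router, the first entry of (7) therefore retains (1) up to $1+\epsilon$ wherever that bound holds. The second entry has no gap, coherence, conditioning or reference-gradient term. It also avoids RA's uniform discrepancy, which can be infinite on linear classes.

### 4.2 Multiscale Repair with a Larger Budget

Extra budget can be spent revising earlier decisions. Our second rule runs $s$ planners with geometrically increasing windows. The fastest acts at once. Each slower planner acts after a delay, using one move to withdraw the preceding planner's decision and one move to insert its own. Appendix A.4 defines the planners, and (15) combines them.

Let $\overline{\mathrm{OPT}}_T$ be the path benchmark for the stale targets $\bar\theta_t$. It is at most $2\,\mathrm{OPT}_T+2\sum_t\|\bar\theta_t-\theta_t\|^2$. If the stale targets are the true ones shifted by a constant delay, with $\theta_t=0$ for $t\le0$, it is at most $\mathrm{OPT}_T$.

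**Theorem 2 (Coherence-free path oracle inequality).** *For all integers $s,T\ge1$, every design and every feasible family, a deterministic online rule deploys a $(2s-1)$-path with*

$$
\sum_{t\le T}\mathcal E_t(x_t)\le Cs^2T^{1/s}\big(\overline{\mathrm{OPT}}_T+T\Psi\big)+3\sum_{t\le T}\|\bar\theta_t-\theta_t\|^2. \tag{8}
$$

*Here $\Psi$ is a function of the noise that vanishes when $\nu\equiv0$. Moreover:*

1. *Under (2) with $n\ge24D_\delta$, we have $\Psi\le C\sigma^2D_\delta\log_2(2T)/n$ with probability at least $1-\delta$.*
2. *For sub-Gaussian scores, $\mathbb E\Psi\le C\sigma^2D/n$.*

The rule does not need to know the noise level, the delay or the amount of drift. Estimation depends on the selected dimension and on $\ln|\mathfrak S|$, without an eigenvalue factor. Taking $s=\lceil\log_2(2T)\rceil$ gives a factor $O(\log^2 (2T))$ with $O(\log (2T))$ moves per round.

## 5 LOWER BOUNDS: THE LIMITS OF EACH GUARANTEE

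All constructions use one-dimensional blocks and no delay. In this section $\mathrm{OPT}_T$ and $D$ refer to $\mathcal S_{\le k}$, while the rule may update $K\ge k$ blocks per round.

### 5.1 Optimality of the Exponent

**Theorem 3 (Matching lower bounds).** *Let $s=\lfloor(K+k)/2k\rfloor$. There are $c>0$ and $T_0$, depending only on $K/k$, such that the following hold for $T\ge T_0$.*

1. *There is a design on which every randomized rule, even one observing $\theta_t$ exactly, has a target sequence with*
$$
\mathbb E\sum_{t\le T}\mathcal E_t(x_t)\ge cT^{1/s}\,\mathrm{OPT}_T>0.
$$
2. *For $\sigma>0$ and all sufficiently large $n$, there is a fixed design with $N(0,\sigma^2)$ label noise on which every randomized rule has a target sequence with $\mathrm{OPT}_T=0$ and*
$$
\frac1T\,\mathbb E\sum_{t\le T}\mathcal E_t(x_t)\ge cT^{1/s}\,\frac{\sigma^2D}{n}.
$$

Since $(2s-1)k\le K$, Theorem 2 matches both statements up to constants depending on $K/k$. In particular, doubling the budget does not improve the worst-case exponent, while tripling it changes $T$ to $\sqrt T$. The second statement also shows that the one-round rate $\sigma^2D/n$ cannot be sustained at a fixed budget ratio, even when the target itself follows a feasible path.

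### 5.2 The Cost of One-Step Optimality

**Proposition 1 (The joint-gain oracle inflates its own gap).** *Let $K=k=1$. For every $T$ there is a noiseless instance with $\mathrm{OPT}_t\le t$ on which the exact joint-gain oracle has $\mathcal E_t(x_t)\ge(t-1)^2/2$ for all $t\le T$.*

RA's coherence condition holds automatically for $K=1$. On the same instance, Algorithm 1 with the oracle as its router and $\xi_t=0$ has risk at most $100t/\epsilon$.

**Proposition 2 (One-step guarantees force a linear factor).** *For all $K\ge k$, $T\ge2$ and $\Lambda\ge1$, there is a noiseless instance with $\mathrm{OPT}_T\le1$ and the following property. Any rule whose excess risk in every round is at most $\Lambda$ times that of the best $K$-block update from its anchor has cumulative excess risk at least $(T-1)/2$. If $K=k$, the design can be orthonormal.*

Thus (6) is optimal even at zero coherence. Theorems 1 and 2 also cannot be merged: to achieve a sublinear factor on all designs, a rule must sometimes decline a much better immediate update.

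## 6 DISCUSSION AND CONCLUSION

The budget gap is fixed once the anchor is given, but over many rounds it is partly the rule's own doing. A guard controls this inherited error at an arbitrarily small relative cost in each round. Further improvement requires revising earlier moves, and in the worst case each revision costs two moves.

The results have three limits. They concern squared loss with fixed, known $\Sigma$, whereas RA permits changing and unknown second moments. The planner behind Theorem 2 enumerates sequences of block sets, so that theorem determines the statistical rate without giving an efficient algorithm. Finally, the polynomial-time version of Theorem 1 needs $(2k-1)\mu<1$, which is stronger than RA's condition. Outside that range, (3) enumerates $\mathfrak S$.

# APPENDIX

## A PROOF MAP AND FULL PROOFS

**Proof map.** Theorem 1 is deterministic (A.1–A.2). Lemma 1 controls the noise and gives Corollary 1 (A.3). Lemma 2 analyzes one planner (A.4), and a telescoping sum gives Theorem 2 (A.5). The lower bounds are independent of these arguments (A.6–A.7).

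The minimizations in Definition 1, (3) and (12) are least-squares problems over finite unions of affine spaces, so their minima are attained. We repeatedly use that a scalar multiple of a move is a move, and the identity

$$
\|w-v\|^2-\|p-v\|^2=\|w-z\|^2-\|p-z\|^2+2\langle w-p,z-v\rangle. \tag{9}
$$

### A.1 Proof of Theorem 1

**One-step bound.** There is nothing to prove if $x_t=p_t$. Otherwise (4) holds. Put $\beta=\epsilon/6$, $X=\|w_t-\theta_t\|$ and $P=\|p_t-\theta_t\|$. The vector $w_t-p_t$ lies in $2\mathcal A$ and has norm at most $X+P$. Hence (4) and (9) give

$$
X^2-P^2\le\beta(X+P)^2+2(\Delta_t-\xi_t)_+(X+P).
$$

Therefore $(1-\beta)X\le(1+\beta)P+2(\Delta_t-\xi_t)_+$. Since $(1+\beta)^2/(1-\beta)^2\le1+\epsilon$ and $2/(1-\beta)\le3$, this proves (5).

**Path bound.** Fix a 1-path $u$ with $u_0=0$, and put $\zeta_t=z_t-u_t$. Let $e=x_{t-1}-u_{t-1}$ and

$$
b=(w_t-x_{t-1})-(u_t-u_{t-1})\in2\mathcal A,
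$$

so that $w_t-u_t=e+b$. The objective in (3) equals $\|\frac12e+b-\zeta_t+\frac12\zeta_{t-1}\|$. Copying the comparator's move is feasible and corresponds to $b=0$. Comparing the squared objectives gives

$$
\|b\|^2+\langle e,b\rangle\le\langle b,2\zeta_t-\zeta_{t-1}\rangle.
$$

It follows that

$$
\|w_t-u_t\|^2-\|e\|^2\le2\langle b,2\zeta_t-\zeta_{t-1}\rangle-\|b\|^2\le\|2\zeta_t-\zeta_{t-1}\|_{(2)}^2. \tag{10}
$$

If the proposal is deployed, (4) fails. With $\rho=\|w_t-p_t\|$, identity (9) then gives

$$
\|p_t-u_t\|^2-\|w_t-u_t\|^2\le2(\xi_t+\|\zeta_t\|_{(2)})\rho-\beta\rho^2\le(\xi_t+\|\zeta_t\|_{(2)})^2/\beta.
$$

The right side of (10) is at most $8\|\zeta_t\|_{(2)}^2+2\|\zeta_{t-1}\|_{(2)}^2$. We sum over rounds, using $\zeta_0=0$ and $\|\zeta_\tau\|_{(2)}\le\Delta_\tau+\sqrt{\mathcal E_\tau(u_\tau)}$:

$$
\|x_t-u_t\|^2\le\frac{16}\epsilon\sum_{\tau\le t}(\xi_\tau+\|\zeta_\tau\|_{(2)})^2\le\frac{80}\epsilon\sum_{\tau\le t}\big\{\mathcal E_\tau(u_\tau)+\max(\xi_\tau,\Delta_\tau)^2\big\}.
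$$

Choose $u$ to attain $\mathrm{OPT}_t$. The triangle inequality and $(1+\sqrt{80})^2<100$ prove (6). ∎

### A.2 The Polynomial-Time Version

Whiten each block, so that $\Sigma_m=I$. Write $|\cdot|$ for the Euclidean norm and $|a|_1=\sum_m|a_m|$. Let $H_k$ keep the $k$ largest blocks, and define the seminorm

$$
N(v)=\sqrt k\max_{|S|\le k}|(\Sigma v)_S|.
$$

Coherence gives $\|b\|^2\le2|b|^2$ on $2\mathcal A$, and hence $N(v)\le\sqrt{2k}\,\|v\|_{(2)}$. Replace (3) by

$$
\begin{aligned}
\bar a&\in\arg\min_a\ |a|_1+3N(z_t-z_{t-1}-a), &\tilde a&=H_k(\bar a),\\
a&=H_k\big(\tilde a-\tfrac14\Sigma(x_{t-1}+\tilde a-z_t)\big), &w_t&=x_{t-1}+a.
\end{aligned}
$$

Only (10) needs a new proof.

**Recovering the comparator's move.** Let $a^*=u_t-u_{t-1}$ be supported in $S$, with $|S|=k$. Put $h=\bar a-a^*$ and $r=\zeta_t-\zeta_{t-1}$. For each block, coherence gives

$$
(1+\mu)|h_m|\le|(\Sigma h)_m|+\mu|h|_1. \tag{11}
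$$

Summing over $S$ yields

$$
|\bar a|_1-|a^*|_1\ge|h|_1-2|h_S|_1\ge\frac{\chi|h|_1-2N(h)}{1+\mu}\ge\frac\chi2|h|_1-2N(h).
$$

By optimality, the left side is at most $3N(r)-3N(r-h)\le6N(r)-3N(h)$. Thus $\frac\chi2|h|_1+N(h)\le6N(r)$. Using (11) again and $k\mu\le1$, every set $S'$ of at most $k$ blocks satisfies

$$
|h_{S'}|\le\frac{N(h)+k\mu|h|_1}{\sqrt k}\le\frac{12\sqrt2}{\chi}\|r\|_{(2)}.
$$

Let $\tilde S$ be the $k$ blocks kept in $\tilde a$. Then $|\bar a_{S\setminus\tilde S}|\le|\bar a_{\tilde S\setminus S}|\le|h_{\tilde S}|$, so

$$
|\tilde a-a^*|\le2|h_{\tilde S}|+|h_S|\le51\|r\|_{(2)}/\chi.
$$

**Correcting the accumulated error.** Put $v=x_{t-1}+\tilde a-z_t$. The vector $a$ minimizes $2\langle v,a-\tilde a\rangle+4|a-\tilde a|^2$ over $\mathcal A$. Hence

$$
2\langle v,a-a^*\rangle\le4|\tilde a-a^*|^2-4|a-\tilde a|^2.
$$

Expanding both squared errors around $x_{t-1}+\tilde a-u_t=v+\zeta_t$ gives

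$$
\begin{aligned}
\|w_t-u_t\|^2-\|x_{t-1}-u_{t-1}\|^2
&\le2\langle v+\zeta_t,a-a^*\rangle+\|a-\tilde a\|^2\\
&\le2\langle\zeta_t,a-\tilde a\rangle-\|a-\tilde a\|^2+2\langle\zeta_t,\tilde a-a^*\rangle+4|\tilde a-a^*|^2\\
&\le2\|\zeta_t\|_{(2)}^2+6|\tilde a-a^*|^2.
\end{aligned}
$$

This is at most $C\chi^{-2}(\|\zeta_t\|_{(2)}^2+\|\zeta_{t-1}\|_{(2)}^2)$, which replaces (10). ∎

### A.3 Restricted Noise and Proof of Corollary 1

For a window length $\ell$, let $W_i=\{(i-1)\ell+1,\dots,i\ell\}$. Write $\operatorname{av}_i$ for the average over $W_i$, and $\operatorname{var}_i(v)=\operatorname{av}_i\|v-\operatorname{av}_iv\|^2$.

A *test path* is a 2-path $h$ on $W_i$ whose first value lies in $5\ell\mathcal A$ and which satisfies $\operatorname{av}_i\|h\|^2\le1$. Define

$$
\omega_i(v)=\sup_{h\text{ test path}}\operatorname{av}_i\langle h,v\rangle,\qquad \Omega_\ell(v)=\ell\sum_{i\ge1}\omega_i(v)^2.
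$$

Each $\omega_i$ is a seminorm. Constant test paths and Cauchy–Schwarz show that

$$
\|\operatorname{av}_iv\|_{(5\ell)}\le\omega_i(v)\le(\operatorname{av}_i\|v\|^2)^{1/2}.
$$

Set $\nu_t=0$ outside $\{1,\dots,T\}$.

**Lemma 1 (Noise along paths).**

1. *Assume (2) and $n\ge24D_\delta$. With probability at least $1-\delta$, we have $\omega_i(\nu)^2\le96\sigma^2D_\delta\log_2(2\ell)/n$ for all $i$ and all powers of two $\ell\le T$.*
2. *For sub-Gaussian scores, $\mathbb E\,\omega_i(\nu)^2\le104\sigma^2D/n$.*

*Proof.* Take deterministic $b_t$ with $\sum_t\|b_t\|^2\le1$. Iterating (2) with multiplier $\sqrt{2xn}/\sigma$ gives

$$
\Pr\Big(\sum_t\langle b_t,\nu_t\rangle>\sigma\sqrt{2x/n}\Big)\le e^{-x},
$$

provided $2x\max_t\|b_t\|^2\le n$. Sub-Gaussian scores do not need this proviso. A unit ball of dimension $m$ has a $\frac12$-net of size at most $5^m$, and passing to the net loses a factor of at most two in a linear supremum.

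For statement 2, test paths lie in at most $|\mathfrak S|^{7\ell}$ subspaces of dimension at most $7\ell d$. Their nets have at most $e^{12\ell D}$ points in total. Taking $b_t=h_t/\sqrt\ell$ gives

$$
\Pr\big(\omega_i(\nu)^2>8\sigma^2(12\ell D+y)/(n\ell)\big)\le e^{-y}.
$$

Integrating over $y$ proves the claim.

For statement 1, expand in the orthonormal Haar basis of $W_i$. Each basis function $\varphi$ has absolute value $|I|^{-1/2}$ on its support $I$. The coefficient $h_\varphi=\sum_t\varphi(t)h_t$ is a linear combination of the increments of $h$ in $I$, together with the first value of $h$ when $\varphi$ is constant. So $h_\varphi\in7|I|\mathcal A$.

Apply the tail bound with $b_t=\varphi(t)b$ and $x=12|I|D_\delta$, where $b$ ranges over the nets of the subspaces forming $7|I|\mathcal A$. The proviso holds because $n\ge24D_\delta$. We obtain

$$
\|\nu_\varphi\|_{(7|I|)}^2\le96\sigma^2|I|D_\delta/n,
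$$

except with probability $(\delta/2T)^{12}$. Over all lengths, the windows meeting $[1,T]$ carry at most $2T^2$ basis functions, so all these bounds hold with probability at least $1-\delta$. Parseval's identity and Cauchy–Schwarz give $\omega_i(\nu)^2\le\ell^{-1}\sum_\varphi\|\nu_\varphi\|_{(7|I|)}^2$. Finally, $\sum_\varphi|I|=\ell\log_2(2\ell)$. ∎

**Proof of Corollary 1.** Statement 1 with $\ell=1$ gives $\Delta_t\le\xi_t$ for all $t\le T$. Theorem 1 then gives (7). For the last claim, let $p^*$ attain $G_t$. By (9),

$$
\mathcal E_t(p_t)-G_t\le2\xi_t\|p_t-p^*\|\le2\xi_t\big(\sqrt{\mathcal E_t(p_t)}+\sqrt{G_t}\big).
$$

Hence $\sqrt{\mathcal E_t(p_t)}\le\sqrt{G_t}+2\xi_t$. ∎

### A.4 A Planner with Lookahead

Fix integers $\ell\ge1$ and $B\ge2$. All sequences indexed by time vanish for $t\le0$. The planner produces 1-paths $\pi^i$, with $\pi^i$ defined up to time $i\ell$. It starts from $\pi^0=0$ and $o_0=0$. Given $\pi^i$, it sets

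$$
e_i=\operatorname{av}_i(\pi^i-z),\qquad o_{i+1}=(1-1/B)o_i+e_i/B.
$$

Among 1-paths $\pi$ that agree with $\pi^i$ up to and including the first time of $W_i$, it chooses $\pi^{i+1}$ to minimize

$$
\begin{aligned}
F(\pi)={}&\|\operatorname{av}_{i+1}(\pi-z)-o_{i+1}\|^2+\|\operatorname{av}_{i+1}(\pi-z)-e_i\|^2\\
&+8\operatorname{var}_{i+1}(\pi-z)+\operatorname{av}_i\|\pi-\pi^i\|^2.
\end{aligned} \tag{12}
$$

Its output is $y=\pi^{i+1}$ on $W_i$. Later plans agree with $\pi^{i+1}$ up to time $i\ell+1$, so $y$ is a 1-path.

At the first time of $W_i$, the value of $y$ is determined by $z_1,\dots,z_{i\ell}$. On the rest of $W_i$ it is determined by $z_1,\dots,z_{(i+1)\ell}$. Hence $y_t$ uses proxies only up to time $t+2(\ell-1)$.

**Lemma 2 (Linear accumulation across windows).** *For every 1-path $u$ and every integer lag $0\le L\le2B\ell$,*

$$
\sum_t\|(y-u)_t-(y-u)_{t-L}\|^2\le28^2B\,\Omega_\ell(z-u).
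$$

*Proof.* Write $\zeta=z-u$, $\bar\zeta_i=\operatorname{av}_i\zeta$, $\omega_i=\omega_i(\zeta)$ and $\Omega=\Omega_\ell(\zeta)$. Put

$$
m_i=\operatorname{av}_i(\pi^i-u),\quad V_i=\operatorname{var}_i(\pi^i-u),\quad R_i=\operatorname{av}_i\|\pi^{i+1}-\pi^i\|^2.
$$

Define $\tilde m_0=0$ and $\tilde m_{i+1}=(1-1/B)\tilde m_i+m_i/B$. Define $\tilde\zeta_i$ from $\bar\zeta_i$ in the same way, so that $o_i=\tilde m_i-\tilde\zeta_i$. Finally, let

$$
A_i=\|m_i-\tilde m_i\|^2,\qquad\psi_i=2\bar\zeta_{i+1}-\bar\zeta_i-\tilde\zeta_{i+1}.
$$

With $m=\operatorname{av}_{i+1}(\pi-u)$, the objective $F(\pi)$ equals, up to a constant independent of $\pi$,

$$
\begin{aligned}
&\|m-\tilde m_{i+1}\|^2+\|m-m_i\|^2-2\langle m-m_i,\psi_i\rangle\\
&\quad+8\operatorname{var}_{i+1}(\pi-u)-16\operatorname{av}_{i+1}\langle\pi-u-m,\zeta\rangle+\operatorname{av}_i\|\pi-\pi^i\|^2.
\end{aligned} \tag{13}
$$

**Upper bound on the minimum.** For $\tau\in W_i$, consider the feasible path that follows $\pi^i$ until $\tau$ and then copies the moves of $u$. After time $\tau$, its difference from $u$ is the constant $v_\tau=\pi^i_\tau-u_\tau$.

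Average (13) over $\tau\in W_i$. The first term averages to

$$
\|m_i-\tilde m_{i+1}\|^2+V_i=(1-1/B)^2A_i+V_i.
$$

The second averages to $V_i$, and the next three average to zero. The last averages to $\ell^{-2}\sum_{\tau<t}\|v_\tau-v_t\|^2=V_i$. The minimum of (13) is therefore at most $(1-1/B)A_i+3V_i$.

**Lower bound at the minimizer.** The plans $\pi^i$ and $\pi^{i+1}$ agree at the first time of $W_i$. Thus $m_{i+1}-m_i$ is a linear combination of at most $2\ell$ moves of $\pi^{i+1}$, $2\ell$ moves of $u$ and $\ell$ moves of $\pi^i$. It lies in $5\ell\mathcal A$, so the second and third terms of (13) total at least $-\|\psi_i\|_{(5\ell)}^2$.

On $W_{i+1}$, the sequence $\pi^{i+1}-u-m_{i+1}$ is a 2-path with mean zero. Its first value is a linear combination of its increments and lies in $2\ell\mathcal A$. By the definition of $\omega_{i+1}$, the fourth and fifth terms total at least

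$$
8V_{i+1}-16\omega_{i+1}\sqrt{V_{i+1}}\ge4V_{i+1}-16\omega_{i+1}^2.
$$

Combining the two bounds gives

$$
A_{i+1}+4V_{i+1}+R_i\le(1-1/B)A_i+3V_i+\|\psi_i\|_{(5\ell)}^2+16\omega_{i+1}^2.
$$

**Summation.** We have

$$
\|\psi_i\|_{(5\ell)}\le2\omega_{i+1}+\omega_i+\frac1B\sum_{j\le i}(1-1/B)^{i-j}\omega_j.
$$

Young's convolution inequality gives $\sum_i\|\psi_i\|_{(5\ell)}^2\le16\sum_i\omega_i^2$. Since $A_0=V_0=0$, summing the recursion yields

$$
\ell\sum_i(A_i/B+V_i+R_i)\le32\Omega. \tag{14}
$$

For $t\in W_i$ write $y_t-u_t=\tilde m_i+r_t$, with both terms zero for $i\le0$. Then $\operatorname{av}_i\|r\|^2\le2(R_i+V_i+A_i)$, so $\sum_t\|r_t\|^2\le64B\Omega$.

Also, $\|\tilde m_{i+1}-\tilde m_i\|^2=A_i/B^2$, and a lag of at most $2B\ell$ crosses at most $2B$ window boundaries. The squared lagged differences of the $\tilde m$ part therefore sum to at most

$$
\ell(2B)^2\sum_iA_i/B^2\le128B\Omega.
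$$

The triangle inequality and $2\sqrt{64}+\sqrt{128}<28$ finish the proof. ∎

### A.5 Proof of Theorem 2

Let $B$ be the power of two in $[2T^{1/s},4T^{1/s})$. For $0\le j<s$, let $y^j$ be the planner's output with $\ell=B^j$. Put $L_j=2(B^j-1)$ for $0\le j\le s$. Deploy

$$
x_t=y^0_t+\sum_{j=1}^{s-1}\big(y^j_{t-L_j}-y^{j-1}_{t-L_j}\big). \tag{15}
$$

Every term is determined by $z_1,\dots,z_t$. Each of the $2s-1$ terms is a 1-path, so the budget is respected.

Let $u$ attain $\overline{\mathrm{OPT}}_T$. For the analysis, set $z_t=u_t=u_T$ for $t>T$. This does not affect $x_1,\dots,x_T$. Since $L_0=0$ and $L_s\ge T$, for $t\le T$ we have

$$
x_t-u_t=\sum_{j=0}^{s-1}\big\{(y^j-u)_{t-L_j}-(y^j-u)_{t-L_{j+1}}\big\}.
$$

Terms with $B^j>T$ vanish. For the others, $L_{j+1}-L_j\le2B\cdot B^j$, so Lemma 2 applies. Define

$$
\Psi=\frac1{sT}\sum_{j<s,\ B^j\le T}\Omega_{B^j}(\nu).
$$

The seminorm bounds in A.3 give $\Omega_\ell(z-u)\le2\overline{\mathrm{OPT}}_T+2\Omega_\ell(\nu)$. Cauchy–Schwarz over $j$ now yields

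$$
\sum_{t\le T}\|x_t-u_t\|^2\le2\cdot28^2s^2B\big(\overline{\mathrm{OPT}}_T+T\Psi\big).
$$

Writing $x_t-\theta_t=(x_t-u_t)+(u_t-\bar\theta_t)+(\bar\theta_t-\theta_t)$ proves (8). For $\ell\le T$, at most $2T/\ell$ windows meet $[1,T]$. Both bounds on $\Psi$ therefore follow from Lemma 1. ∎

### A.6 Proof of Theorem 3

Since $K<(2s+1)k$, the number $\gamma=1-K/((2s+1)k)$ is positive. Put $\beta=\gamma/4$ and $B=\lfloor(\beta T)^{1/s}\rfloor$. Take $T_0=2^s/\beta$, so that $B\ge2$. Choose an integer $q\ge\max(T,4^{1/\beta})$.

Set $a=1$ for statement 1 and $a=\beta\sigma^2\ln q/n$ for statement 2. Define

$$
\alpha_r^2=a/B^{r-1}\quad(1\le r\le s),\qquad\Gamma=aB/32,\qquad A=8\sqrt\Gamma.
$$

**Design.** We describe features and predictors as vectors in a Euclidean space, with $\Sigma$ the Gram matrix of the features. There are $kT$ mutually orthogonal groups, of which $k$ are born in each round. A group has orthonormal vectors $e$ and $f_{r,j}$, for $r\in[s]$ and $j\in[q]$. It has one block for each $J\in[q]^s$, with feature

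$$
g_J=Ae+\sum_{r=1}^s\alpha_rf_{r,J_r}.
$$

For large $n$, embed the space in $\mathbb R^n$ with the normalized inner product. This gives a fixed design with $n$ rows, and each round reveals one label per row. Gaussian label noise then gives sub-Gaussian scores with parameter $\sigma$.

**Targets.** Each group independently draws a uniform index $J$. Its target is zero before birth, and its age is zero in the round of birth.

For statement 2, the target equals $g_J$ from birth onward, so $\mathrm{OPT}_T=0$.

For statement 1, the target is the same except that $f_{r,J_r}$ is replaced by $\bar f_r=q^{-1}\sum_jf_{r,j}$ at ages below $B^{r-1}$. This vector is an average of features, so it is a valid target. Installing $g_J$ at birth costs at most $\sum_rB^{r-1}\alpha_r^2=sa$ per group. Thus $\mathrm{OPT}_T\le sakT$. It is positive because $2k$ groups change in round 2.

**Phases.** Phase 0 of a group consists of age 0. Phase $r\in[s]$ consists of ages $B^{r-1},\dots,B^r-1$. Call a phase *costly* if the group's squared errors, summed over that phase and the preceding round, total at least $\Gamma$.

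Call phase $r\ge1$ *open* if, in the preceding round, the projection of the deployed predictor onto $\operatorname{span}_jf_{r,j}$ is at distance at least $\alpha_r/2$ from $\alpha_rf_{r,J_r}$. The $q$ balls of this radius are disjoint, so a phase fails to be open only if the rule has identified $J_r$.

For statement 1, the data so far are independent of $J_r$, and identification has probability at most $1/q\le\beta$. For statement 2, condition on all other indices and on the rule's randomness. Compare the law of the data with the law obtained by replacing $f_{r,J_r}$ by $\bar f_r$. The Gaussian relative entropy bounds the mutual information with $J_r$ by

$$
B^{r-1}n\alpha_r^2/(2\sigma^2)=\tfrac12\beta\ln q.
$$

By Fano's inequality, identification has probability at most $\beta/2+\ln2/\ln q\le\beta$. In both cases a phase is open with probability at least $1-\beta$.

**Updates required.** If no block of the group changes in phase 0, the $e$-coordinate alone contributes at least $A^2/2\ge\Gamma$. Thus a phase 0 that is not costly uses at least one update.

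Now suppose an open phase $r$ is not costly and contains at most one block update in the group, say $\lambda g_{J'}$. The errors in the $e$-coordinate just before and after it are below $\sqrt\Gamma$. Hence $|\lambda|\le2\sqrt\Gamma/A=1/4$. The projection onto $\operatorname{span}_jf_{r,j}$ moves by at most $\alpha_r/4$, so its error stays at least $\alpha_r/4$. The phase then costs at least

$$
(B^r-B^{r-1})\alpha_r^2/16=a(B-1)/16\ge\Gamma,
$$

a contradiction. Thus an open phase that is not costly uses at least two updates.

**Counting.** At least $(1-\beta)kT$ groups complete all their phases by time $T$. In these groups, assign demand one to phase 0 and demand two to each open phase. The expected total demand is at least

$$
(1-\beta)^2(2s+1)kT\ge(1-\gamma/2)(2s+1)kT.
$$

Only $KT=(1-\gamma)(2s+1)kT$ updates are available. Every phase that is not costly receives its demand, and no demand exceeds two. The expected number of costly phases is therefore at least $\gamma(2s+1)kT/4$.

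A group's error in one round is counted by at most two phases. Consequently,

$$
\mathbb E\sum_{t\le T}\mathcal E_t(x_t)\ge\frac{\gamma(2s+1)}{256}\,BakT.
$$

Some fixed choice of the indices attains at least this average. Since $B\ge(\beta T)^{1/s}/2$, statement 1 follows. For statement 2, $M=kTq^s$ gives $D\le1+k\ln(eM/k)\le(s+3)k\ln q$. Hence $ak\ge\beta\sigma^2D/((s+3)n)$, as required. ∎

### A.7 Proofs of Propositions 1 and 2

**Proposition 1.** Let $f,e_1,\dots,e_T$ be orthonormal. For each $t$, provide two blocks with features

$$
e_t\qquad\text{and}\qquad e_t+(-1)^t(2t-1)f/A.
$$

Put $u_t=A\sum_{\tau\le t}e_\tau$ and $\theta_t=u_t+(-1)^tf$. Then $\mathrm{OPT}_t\le t$.

We show by induction that the oracle deploys $x_t=u_t+(-1)^ttf+o(1)$ as $A\to\infty$ with $T$ fixed. This holds at $t=0$. Given the claim at $t-1$, the residual is

$$
\theta_t-x_{t-1}=Ae_t+(-1)^ttf+o(1).
$$

Refitting the first block of round $t$ leaves error norm $t+o(1)$. Refitting the second uses coefficient $A+o(1)$ and leaves $t-1+o(1)$. Every other block leaves at least $A-o(1)$. The oracle takes the second block, which proves the claim. Its risk is $(t-1)^2+o(1)$, so a large $A$ proves the proposition. ∎

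**Proposition 2.** Take vectors $v_1,\dots,v_K$ that sum to zero and of which any $K-1$ are linearly independent. Take orthonormal vectors $f$ and $e_{t,j}$, for $2\le t\le T$ and $j\in[k]$, orthogonal to all the $v_i$. The features are the $e_{t,j}$ and the $K$ vectors $v_i+\rho f$, where $\rho>0$. Set

$$
\theta_1=f,\qquad\theta_t=A\sum_{\tau=2}^t\sum_{j\le k}e_{\tau,j}\quad(t\ge2),\qquad A=3\Lambda^{T/2}.
$$

Ignoring round 1 and following every later target gives $\mathrm{OPT}_T\le1$.

The first target is reachable with $K$ blocks, so the rule deploys $x_1=f$. In each later round it could add the $k$ new jumps. Its one-step guarantee therefore gives $\mathcal E_t(x_t)\le\Lambda^{t-1}$ by induction. By the choice of $A$, it must change all $k$ new blocks in every round $t\ge2$.

At most $K-1$ of the blocks $v_i+\rho f$ can then change in such a round. The component of $x_t$ in the span of the $v_i$ always has norm at most $\Lambda^{T/2}$. By linear independence, these coefficient changes are bounded independently of $\rho$. For sufficiently small $\rho$, the $f$-coordinate stays above $1/\sqrt2$ through round $T$. Each round after the first then has excess risk at least $1/2$.

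If $K=k$, replace the features $v_i+\rho f$ by the single feature $f$. The design is orthonormal, and no update is available for $f$ after round 1. ∎
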